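\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\Amp}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp sample sizes for separable sampling of band-limited random fields over spheres of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durastanti and Patschkowski showed that a random field on $\Sd$ with bandwidth $L$ is free of aliases on a Gauss--Gegenbauer grid of $2(L+1)^d$ points. For every fixed $d\geq2$, we determine how far this number can be lowered among separable grids, that is, Cartesian products of arbitrary sets of nodes in the hyperspherical angles. First, for even $L$, the smallest separable grid from which all harmonic coefficients can be recovered exactly has $(L+1)^2(L/2+1)^{d-2}$ points. For odd $L$ this formula holds up to a factor $1+O(1/L)$. The saving is thus asymptotically a factor $2^{d-1}$. Next, if the coefficients are to be computed by a quadrature formula with nonnegative weights, not necessarily of product form, the minimum is $(2L+1)(L+1)^{d-1}$. Finally, we find the price of the saving. For integers $1\leq\kappa\leq L/2$, the least noise amplification of a separable grid with at most $(L+1)(L+1-\kappa)^{d-2}(2L+1-2\kappa)$ points is $\exp\{\kappa\log(L/\kappa)+O(\kappa+\log L)\}$.
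\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}
This paper deals with the number of samples needed to reconstruct a band-limited random field
\[
T(x)=\sum_{\ell=0}^{L}\sum_{\mm}a_{\ell,\mm}Y_{\ell,\mm}(x),\qquad x\in\Sd,
\]
when each of the angles $\vartheta^{(1)},\ldots,\vartheta^{(d-1)},\varphi$ is discretized on its own. Such sampling schemes are called separable. Their aliasing effects were studied by Li and North \cite{LN97} for $d=2$ and by Durastanti and Patschkowski \cite{DP19} for every $d$. The main instance is the spherical uniform sampling, which combines Gauss--Gegenbauer nodes in the polar angles with equispaced longitudes, and which is an optimal regression design \cite{DKSG19}. By \cite[Theorem 4]{DP19}, it returns every $a_{\ell,\mm}$ exactly if it has $L+1$ nodes in each polar angle and $2L+2$ longitudes. This makes $2(L+1)^d$ samples.

The field, however, has only $D_L\sim2L^d/d!$ coefficients. We ask how much of the factor $d!$ can be recovered by changing the nodes, the weights or the estimator, while keeping the grid separable. The answer is expressed by the decreasing sequence
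\begin{equation}\label{eq:Nk}
N_\kappa=(L+1)\,(L+1-\kappa)^{d-2}\,(2L+1-2\kappa),\qquad \kappa=0,1,\ldots,\lfloor L/2\rfloor .
\end{equation}

First, we allow any method of reconstruction. For even $L$, the smallest separable grid that determines the field has exactly $N_{L/2}=(L+1)^2(L/2+1)^{d-2}$ points, and such grids are explicit (Theorem \ref{thm:exact}). For all $L$ the minimum is $2^{2-d}L^d(1+O(1/L))$. Hence the sample size of \cite{DP19} can be divided asymptotically by $2^{d-1}$, and by no more. The gain comes from giving up the reflection symmetry of the nodes, which is used in \cite{DP19} to cancel the aliases of odd offset.

Second, we keep the quadrature estimator of \cite{DP19}, but allow arbitrary nodes and arbitrary nonnegative weights on the grid. The minimum is then exactly $N_0$ (Theorem \ref{thm:quad}). Within this class, the only possible improvement is the removal of one longitude. The same holds if one only asks for an alias-free angular power spectrum.

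Third, we describe the range between these thresholds. For $\kappa\geq1$, every separable grid with fewer than $N_\kappa$ points amplifies measurement errors by at least $(2L/\kappa)^\kappa$. On the other hand, some separable grid with $N_\kappa$ points amplifies them by at most $L^{3d}(C_dL/\kappa)^\kappa$ (Theorem \ref{thm:noise}). In particular, saving a fixed fraction $\delta<1-2^{1-d}$ of the samples costs a factor exponential in $L$, whose rate is asymptotic to $\frac{\delta}{d-1}\log\frac1\delta$ as $\delta\to0$.

\subsection{Related results and further research}
For $d=2$ and even $L$, Xu \cite{Xu03} proved that $L+1$ parallels, each carrying $L+1$ equispaced points, determine the spherical polynomials of degree $L$; see also \cite{CLX07}. The existence part of Theorem \ref{thm:exact} on $\Sph^2$ is thus due to him, as is the idea of separating aliased longitudinal frequencies by a Chebyshev system in the colatitude. For $d\geq3$ there are intermediate angles, which have no counterpart on $\Sph^2$, and each of them yields a further factor $2$. To our knowledge, Theorem \ref{thm:exact} is new for $d\geq3$, and Theorem \ref{thm:noise} is new for every $d\geq2$. For product weights, Theorem \ref{thm:quad} reduces to the classical optimality of Gaussian quadrature in one variable. Its content lies in the weights that are not products.

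Without separability the picture is different. Explicit determining sets of exactly $D_L$ points are given in \cite{Xu04}, and transforms on $\Sph^2$ based on $D_L$ samples in \cite{KKM14,Kha26}. Cheng and Yu \cite{CY26} obtain positive cubature formulas on $\Sph^2$ of degree $2L+1$ with $(13/8+o(1))L^2$ nodes. The general density conditions for stable sampling \cite{Mar07} require only about $D_L$ points, so they do not detect the threshold $2L^d$. The aliasing analysis of \cite{DP19} has been extended to spin fields \cite{Dur24} and to needlet coefficients \cite{DM26}, and these works give sufficient sample sizes for exact recovery on the uniform grid. A trade-off between sample size and exponential instability, in the same spirit as Theorem \ref{thm:noise}, is known for equispaced nodes on an interval \cite{PTK11}.

We leave three questions open. These are the exact minimum for odd $L$ and $d\geq3$, the exact exponential rate for a fixed $\delta$, and the minimum for quadrature formulas with weights of both signs.

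\subsection{Organization of the paper}
Section \ref{sec:prel} fixes the notation. Section \ref{sec:grids} introduces separable grids and states two auxiliary lemmas. Exact reconstruction is treated in Section \ref{sec:exact}, quadrature formulas and the power spectrum in Section \ref{sec:quad}, and the amplification of noise in Section \ref{sec:noise}. Section \ref{sec:example} works out an example on $\Sph^3$. The proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}
Throughout, $d\geq2$ and $L\geq2$ are integers. The letters $c,C$ denote positive absolute constants, which may change from line to line. The constant $C_d$, and those implied by $O(\cdot)$, depend only on $d$. We write $\|f\|_E=\sup_E|f|$, and $\|f\|_\infty$ for the supremum over the whole domain of $f$. The sign $\equiv$ denotes congruence modulo $2$.

\subsection{Harmonic analysis on the sphere}
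We use the coordinates $\vartheta^{(1)},\ldots,\vartheta^{(d-1)}\in[0,\pi]$ and $\varphi\in[0,2\pi)$. With $r_j=\prod_{i<j}\sin\vartheta^{(i)}$, they are given by
\[
x_j=r_j\cos\vartheta^{(j)}\quad(1\leq j\leq d-1),\qquad (x_d,x_{d+1})=r_d(\cos\varphi,\sin\varphi).
\]
For $1\leq j\leq d$ we then have
\begin{equation}\label{eq:polar}
(x_j,\ldots,x_{d+1})=r_j\,\xi,\qquad 0\leq r_j\leq1,
\end{equation}
where $\xi\in\Sph^{d+1-j}$ is the point with angles $\vartheta^{(j)},\ldots,\vartheta^{(d-1)},\varphi$. In particular, $r_j^2=x_j^2+\cdots+x_{d+1}^2$ is a polynomial.

Let $\Pi_k(\Sph^p)$ be the space of real polynomials of degree at most $k$, restricted to $\Sph^p$. Let $V_k(\Sph^p)$ consist of the restrictions of the homogeneous polynomials of degree $k$, with $V_k=\{0\}$ for $k<0$. Functions in $V_k$ have the parity of $k$ under $\xi\mapsto-\xi$. Since $|\xi|^2=1$, we have
\[
V_{k-2}\subset V_k,\qquad \Pi_k=V_k\oplus V_{k-1}.
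\]
We abbreviate $\Pi_L=\Pi_L(\Sd)$. Its complexification has the orthonormal basis $\{Y_{\ell,\mm}:\ell\leq L\}$ of spherical harmonics. We denote by $\Xi_d(\ell)$ the number of harmonics of degree $\ell$, by $D_L$ the dimension of $\Pi_L$, and by $\omega_d$ the area of $\Sd$. The addition formula gives $\sum_\mm|Y_{\ell,\mm}|^2=\Xi_d(\ell)/\omega_d$ (see \cite[Chapter 1]{DX13}). Hence
\begin{equation}\label{eq:nik}
\|f\|_\infty^2\leq\frac{D_L}{\omega_d}\|f\|_{L^2}^2,\qquad f\in\Pi_L .
\end{equation}

Let $g$ be a trigonometric polynomial whose frequencies are distinct modulo $P$, and let $E$ consist of $P$ equispaced points of the circle. Discrete orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dft}
\|g\|_\infty\leq\sqrt P\,\|g\|_E .
\end{equation}

\subsection{Band-limited random fields}
A real random field $T$ has bandwidth $L$ if $T\in\Pi_L$ almost surely. Its harmonic coefficients are $a_{\ell,\mm}=\int_{\Sd}T\,\overline{Y}_{\ell,\mm}\,\mathrm{d}x$. If $T$ is centered and isotropic with finite variance, these coefficients are uncorrelated. Their variances $C_\ell=\Var(a_{\ell,\mm})$ form the angular power spectrum. Every nonnegative sequence $C_0,\ldots,C_L$ is the spectrum of a Gaussian isotropic field with bandwidth $L$.

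\section{Separable grids}\label{sec:grids}

\subsection{Separability of the sampling}
We keep the part of \cite[Condition 1]{DP19} that concerns the sampling points, and impose nothing on the weights.

\begin{condition}[Separability]\label{cond:sep}
The sampling points are those whose angles lie in
\[
G=\Theta_1\times\cdots\times\Theta_{d-1}\times\Phi,
\]
where $\Theta_j\subset[0,\pi]$ has $Q_{j-1}$ elements and $\Phi\subset[0,2\pi)$ has $Q_{d-1}$ elements. The sample size is $N(G)=Q_0Q_1\cdots Q_{d-1}$.
\end{condition}

We call such a set $G$ a separable grid. As in \cite{DP19}, points are counted with multiplicity, which matters only if some $\Theta_j$ contains $0$ or $\pi$.

We say that $G$ \emph{determines} $\Pi_L$ if no nonzero $f\in\Pi_L$ vanishes on $G$. In this case least squares recovers all the coefficients of every field with bandwidth $L$, without aliases. Otherwise no method can do so, because $T$ and $T+f$ have the same samples. The \emph{amplification constant} of $G$ is
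\[
\Amp_L(G)=\sup\{\|f\|_\infty:\ f\in\Pi_L,\ \|f\|_G\leq1\}\in[1,\infty].
\]
It is finite if and only if $G$ determines $\Pi_L$. If every sample carries an error of at most $\varepsilon$, two band-limited fields compatible with the same data can differ by $2\varepsilon\Amp_L(G)$, and by no more.

\subsection{Two auxiliary results}
By Descartes' rule of signs, a polynomial with at most $q$ terms that vanishes at $q$ positive points is zero. The first lemma makes this quantitative, with a constant independent of the exponents. For consecutive exponents it follows from a bound of Gautschi \cite{Gau62}. Our proof uses the Schur polynomial formulas for generalized Vandermonde matrices, as in \cite{DK05}.

\begin{lemma}\label{lem:sparse}
Let $q\geq2$, $\eta>0$, and $1\leq z_1<\cdots<z_q\leq8$ with $z_{b+1}-z_b\geq\eta/(q-1)$ for all $b<q$. Every polynomial $h(z)=\sum_ac_az^a$ with at most $q$ nonzero terms satisfies
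\[
\sum_a|c_a|\leq(50/\eta)^{q-1}\max_b|h(z_b)| .
\]
\end{lemma}

The second lemma adds one angle to a grid. Fix an integer $0\leq\kappa\leq L/2$ and put
\begin{equation}\label{eq:K}
K=2L-2\kappa-1 .
\end{equation}
A pair of integers $(k,k')$ is \emph{admissible} if $k+k'=K$ and $k,k'\leq L$. Its entries then have opposite parities, and both are at least $K-L\geq-1$. For a finite set $Y\subset\Sph^p$, let $\B(Y)\in[1,\infty]$ be the least constant such that
\[
\|g\|_\infty\leq\B(Y)\,\|g\|_Y\qquad\text{for all }g\in V_k(\Sph^p)+V_{k'}(\Sph^p)\text{ and all admissible }(k,k').
\]
Thus $Y$ need not determine $\Pi_L(\Sph^p)$. It only has to determine those polynomials whose even and odd parts are not both of high degree.

\begin{lemma}\label{lem:step}
Let $U_0,U_1,\ldots$ be finite-dimensional spaces of continuous functions on $[0,\pi]$, with $U_{i+2}\subset U_i$ for all $i$ and $U_i=\{0\}$ for $i>L$. Let $\Theta\subset[0,\pi]$ be finite, and suppose that, for some $\alpha,\beta\geq1$,
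\begin{itemize}
\item[\rm(i)] $\|u\|_\infty\leq\alpha\|u\|_\Theta$ for all $u\in U_0\cup U_1$;
\item[\rm(ii)] $\|u\|_\Theta\leq\beta\|u+u'\|_\Theta$ for all $u\in U_i$ and $u'\in U_{i'}$, whenever $1\leq i,i'\leq L$ and $i+i'=K+2$.
\end{itemize}
If $\B(Y)<\infty$, then every function $f(\vartheta,\xi)$ in $\sum_{i=0}^LU_i\otimes V_i(\Sph^p)$ satisfies
\[
\|f\|_\infty\leq4L\,\alpha\beta\,\B(Y)\,\|f\|_{\Theta\times Y}.
\]
\end{lemma}

\section{Exact reconstruction of band-limited random fields}\label{sec:exact}
Let $N_{\min}(L)$ be the least size of a separable grid that determines $\Pi_L$.

\begin{theorem}\label{thm:exact}
\begin{itemize}
\item[\rm(a)] If a separable grid determines $\Pi_L$, then
\[
Q_0\geq L+1,\qquad Q_1,\ldots,Q_{d-2}\geq\lfloor L/2\rfloor+1,\qquad Q_{d-1}\geq L+1 .
\]
\item[\rm(b)] Let $0\leq\kappa\leq L/2$ be an integer. Let $\Theta_1$ be any set of $L+1$ points in $(0,\pi)$, and let $\Theta_2,\ldots,\Theta_{d-1}$ be any sets of $L+1-\kappa$ points in $(0,\pi/2)$. Let $\Phi$ consist of $2L+1-2\kappa$ equispaced longitudes. Then the resulting grid, of size $N_\kappa$, determines $\Pi_L$.
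\end{itemize}
Consequently,
\[
N_{\min}(L)=(L+1)^2\Big(\frac L2+1\Big)^{d-2}\qquad\text{for even }L,
\]
while for odd $L$
\[
(L+1)^2\Big(\frac{L+1}2\Big)^{d-2}\leq N_{\min}(L)\leq(L+1)(L+2)\Big(\frac{L+3}2\Big)^{d-2}.
\]
\end{theorem}

It follows that $N_{\min}(L)/D_L\to d!/2^{d-1}$. This is the redundancy forced by separability. It equals $1$ only for $d=2$.

\begin{remark}[Generic grids]
The minors of the matrix that evaluates $\Pi_L$ on $G$ are real analytic in the nodes. Hence, for even $L$, almost every grid whose sizes satisfy the inequalities in (a) determines $\Pi_L$.
\end{remark}

\begin{remark}[The cost of symmetry]
Suppose that $\Theta_j$ is symmetric about $\pi/2$ and has $Q\leq L$ elements. Then $g(\xi)=\prod_{\vartheta\in\Theta_j}(\xi_1-\cos\vartheta)$ belongs to $V_Q$. In the notation \eqref{eq:polar}, $r_j^Qg(\xi)$ is therefore a nonzero element of $\Pi_L$ that vanishes on $G$. Similarly, if $\Phi$ is invariant under $\varphi\mapsto\varphi+\pi$ and has $2M\leq2L$ elements, a product of $M$ linear forms vanishes on $G$. The spherical uniform sampling has all these symmetries. It therefore needs $2(L+1)^d$ points, whatever estimator is used.
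\end{remark}

\begin{remark}[The $2$-dimensional case]
For $d=2$ and odd $L$, the upper bound $(L+1)(L+2)$ is the exact minimum. Indeed, by (a), a smaller determining grid would have $Q_0=Q_1=L+1$. Since $\dim V_L(\Sph^1)=L+1$, some nonzero $v\in V_L(\Sph^1)$ takes a constant value $\gamma$ on $\Phi$. Choose a polynomial $u$ of degree at most $L$ with $u(\cos\vartheta)=\sin^L\vartheta$ on $\Theta_1$. Then $v(\varphi)\sin^L\vartheta-\gamma u(\cos\vartheta)$ lies in $\Pi_L$ and vanishes on $G$. It is not zero, because its odd part under $\varphi\mapsto\varphi+\pi$ is $v(\varphi)\sin^L\vartheta$.
\end{remark}

\section{Quadrature formulas and the angular power spectrum}\label{sec:quad}
Given real weights $w_x$, $x\in G$, define the aliased coefficients and the aliased spectrum by
\[
\tilde a_{\ell,\mm}=\sum_{x\in G}w_xT(x)\overline Y_{\ell,\mm}(x),\qquad \tilde C_\ell=\frac1{\Xi_d(\ell)}\sum_\mm\Var(\tilde a_{\ell,\mm}).
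\]
These are the quantities studied in \cite{DP19}, with the Jacobian of the coordinates absorbed into the weights. Here the weights need not be products of one-dimensional weights.

\begin{theorem}\label{thm:quad}
Let $G$ be a separable grid with weights $w_x\geq0$. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $\tilde a_{\ell,\mm}=a_{\ell,\mm}$ for all $\ell\leq L$, all $\mm$, and all fields with bandwidth $L$;
\item[\rm(b)] $\tilde C_\ell=C_\ell$ for all $\ell\leq L$ and all centered isotropic Gaussian fields with bandwidth $L$.
\end{itemize}
Then $Q_0,\ldots,Q_{d-2}\geq L+1$ and $Q_{d-1}\geq2L+1$, so that $N(G)\geq N_0$. Equality holds for the classical product rule with $L+1$ Gauss--Gegenbauer nodes in each polar angle and $2L+1$ equispaced longitudes, which satisfies {\rm(a)} and {\rm(b)}.
\end{theorem}

\section{Amplification of noise}\label{sec:noise}
We now quantify the instability of the grids whose sizes lie between the two thresholds.

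\begin{theorem}\label{thm:noise}
Let $1\leq\kappa\leq L/2$ be an integer.
\begin{itemize}
\item[\rm(a)] Every separable grid with $N(G)<N_\kappa$ satisfies
\[
\Amp_L(G)\geq\frac{2^\kappa L^L}{\kappa^\kappa(L-\kappa)^{L-\kappa}}\geq\Big(\frac{2L}\kappa\Big)^\kappa .
\]
\item[\rm(b)] There is a separable grid with $N(G)=N_\kappa$ and
\[
\Amp_L(G)\leq L^{3d}\Big(\frac{C_dL}\kappa\Big)^\kappa .
\]
\end{itemize}
\end{theorem}

The grid in (b) saves nodes in $d-1$ angles at once, but it pays the factor $(L/\kappa)^\kappa$ only once. This is why the two bounds match in every dimension. Let $\Amp_L^*(N)$ be the infimum of $\Amp_L(G)$ over the separable grids with $N(G)\leq N$.

\begin{corollary}\label{cor:rate}
If $1\leq\kappa\leq L/2$ and $N_\kappa\leq N<N_{\kappa-1}$, then
\[
\log\Amp_L^*(N)=\kappa\log\frac L\kappa+O(\kappa+\log L).
\]
Moreover, fix $0<\delta<1-2^{1-d}$, and put $s=1-(1-\delta)^{1/(d-1)}$ and $N=\lfloor2(1-\delta)L^d\rfloor$. Then
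\[
s\log\frac2s\leq\liminf_{L\to\infty}\frac{\log\Amp_L^*(N)}L\leq\limsup_{L\to\infty}\frac{\log\Amp_L^*(N)}L\leq s\log\frac{C_d}s .
\]
Both bounds are asymptotic to $\frac\delta{d-1}\log\frac1\delta$ as $\delta\to0$.
\end{corollary}

The same law governs the statistical error.

\begin{corollary}\label{cor:stat}
Let $T$ have bandwidth $L$. Suppose that we observe $T(x)+\varepsilon_x$ for $x\in G$, where the $\varepsilon_x$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $T$, and $\sigma>0$. Write $N=N(G)$ and $\Amp=\Amp_L(G)$.
\begin{itemize}
\item[\rm(a)] If $G$ determines $\Pi_L$, the least squares estimator $\hat T$ satisfies
\[
\frac{\omega_d}{ND_L}\,\sigma^2\Amp^2\leq\mathbb E\|\hat T-T\|_{L^2}^2\leq\omega_dD_L\,\sigma^2\Amp^2 .
\]
\item[\rm(b)] If $T$ is centered, isotropic and Gaussian, with $C_\ell\geq\gamma>0$ for $\ell\leq L$, then every estimator $\hat T$ satisfies
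\[
\mathbb E\|\hat T-T\|_{L^2}^2\geq\Big(\frac1\gamma+\frac{ND_L}{\omega_d\,\sigma^2\Amp^2}\Big)^{-1}.
\]
\end{itemize}
\end{corollary}

\begin{remark}[Weights of both signs]
Suppose that real weights with $\sum_x|w_x|\leq W\omega_d$ satisfy assumption (a) of Theorem \ref{thm:quad}. Then $\|f\|_{L^2}^2\leq W\omega_d\|f\|_G^2$ on $\Pi_L$, and \eqref{eq:nik} gives $\Amp_L(G)^2\leq WD_L$. By Theorem \ref{thm:noise}(a), such a formula with fewer than $N_\kappa$ points must have $W\geq(2L/\kappa)^{2\kappa}/D_L$.
\end{remark}

\section{An example}\label{sec:example}
Take $d=3$ and $L=2$, so that $D_L=14$. The uniform sampling needs $3\cdot3\cdot6=54$ points, whereas Theorem \ref{thm:exact} gives $3\cdot2\cdot3=18$. We check the latter grid directly.

Write $\theta=\vartheta^{(1)}$ and $t=\cos\vartheta^{(2)}$, and let $t_1,t_2\in(0,1)$ be the two nodes in $t$. The functions $1,\cos\theta,\sin\theta$ are linearly independent on $\Theta_1$, because three points of a circle are not collinear. Let $f\in\Pi_2$ vanish on the grid. On three equispaced longitudes, the frequency $0$ has no alias, while the frequencies $1$ and $-2$ are aliases of each other. Below, $p_i$ denotes a polynomial of degree at most $i$.

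The component of frequency $0$ has the form
\[
p_2(\cos\theta)+t\sin\theta\,p_1(\cos\theta)+\gamma\,t^2\sin^2\theta .
\]
Subtracting its values at $t_1$ and $t_2$ gives $p_1(\cos\theta)+\gamma(t_1+t_2)\sin\theta=0$ on $\Theta_1$. Hence $p_1=0$ and $\gamma=0$, and then $p_2=0$. This step would fail for symmetric nodes, where $t_1+t_2=0$.

The components of frequencies $1$ and $-2$, added and divided by $r_3$, give an equation
\[
\tilde p_1(\cos\theta)+\sin\theta\,\big(\gamma_1t+\gamma_2\sqrt{1-t^2}\big)=0
\]
on the grid. So $\tilde p_1=0$, and the bracket vanishes at $t_1$ and $t_2$. This forces $\gamma_1=\gamma_2=0$. The remaining frequencies are the conjugates of these, so $f=0$.

Table \ref{tab:1} shows the whole scale for $L=10$, where $D_L=506$ and the uniform sampling needs $2662$ points.

\begin{table}[ht]\centering
\begin{tabular}{|c|c|c|l|}
\hline
$\kappa$ & $(Q_0,Q_1,Q_2)$ & $N_\kappa$ & Separable grids with fewer than $N_\kappa$ points\\
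\hline
0 & $(11,11,21)$ & 2541 & carry no exact nonnegative quadrature\\
1 & $(11,10,19)$ & 2090 & have $\Amp_L\geq51$\\
2 & $(11,9,17)$ & 1683 & have $\Amp_L\geq596$\\
3 & $(11,8,15)$ & 1320 & have $\Amp_L\geq3597$\\
4 & $(11,7,13)$ & 1001 & have $\Amp_L\geq13395$\\
5 & $(11,6,11)$ & 726 & do not determine $\Pi_L$\\
\hline
\end{tabular}
\caption{The thresholds of Theorems \ref{thm:exact}--\ref{thm:noise} for $d=3$ and $L=10$.}\label{tab:1}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the main results}
For $1\leq j\leq d$, put $Y_j=\Theta_j\times\cdots\times\Theta_{d-1}\times\Phi$, regarded as a subset of $\Sph^{d+1-j}$. Thus $Y_1=G$ and $Y_d=\Phi$. At every point of $G$, the vector $\xi$ in \eqref{eq:polar} belongs to $Y_j$.

We shall use the following observation twice. Let $\nu\geq1$, and suppose that either $j\leq d-1$ and $Q_{j-1}\leq\nu$, or $j=d$ and $Q_{d-1}\leq2\nu$. Then there is a function $g$ on $\Sph^{d+1-j}$ such that
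\begin{equation}\label{eq:g}
g=g_0+g_1\neq0,\qquad g_0\in V_\nu,\qquad g_1\in V_{\nu-1},\qquad g=0\ \text{ on }Y_j .
\end{equation}
In the first case take $g=\prod_{\vartheta\in\Theta_j}(\xi_1-\cos\vartheta)$. In the second case use $\dim\Pi_\nu(\Sph^1)=2\nu+1$. Note that $r_j^\nu g_0(\xi)$ and $r_j^{\nu-1}g_1(\xi)$ are polynomials in $x$, of degrees at most $\nu$ and $\nu-1$.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
\textit{Part 1: necessity.} Each of the polynomials
\[
\prod_{\vartheta\in\Theta_1}(x_1-\cos\vartheta),\qquad
\prod_{\vartheta\in\Theta_j}(x_j^2-r_j^2\cos^2\vartheta),\qquad
\prod_{\varphi\in\Phi}(x_d\sin\varphi-x_{d+1}\cos\varphi),
\]
where $2\leq j\leq d-1$, vanishes on $G$ but not identically on $\Sd$. Their degrees are $Q_0$, $2Q_{j-1}$ and $Q_{d-1}$. If $G$ determines $\Pi_L$, all these degrees exceed $L$. This proves (a).

We prove (b) by adding one angle at a time, starting from the longitude. Let $K$ be given by \eqref{eq:K}, and put $n=L+1-\kappa=(K+3)/2$.

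\smallskip
\textit{Part 2: the longitude.} The set $\Phi$ has an odd number $P=K+2\geq L+1$ of elements. Let $(k,k')$ be admissible. The frequencies $m$ of a function in $V_k(\Sph^1)+V_{k'}(\Sph^1)$ satisfy either $|m|\leq k$ and $m\equiv k$, or $|m|\leq k'$ and $m\equiv k'$. Two frequencies of opposite parities differ by at most $K<P$. Two distinct frequencies of the same parity differ by an even number of modulus at most $2L<2P$, and this cannot be a multiple of the odd number $P$. Hence \eqref{eq:dft} applies, and
\begin{equation}\label{eq:circle}
\B(\Phi)\leq\sqrt{2L+1}.
\end{equation}

\smallskip
\textit{Part 3: an intermediate angle.} Let $2\leq j\leq d-1$, and let $(k,k')$ be admissible, with $k>k'$. Write the points of $\Sph^{d+1-j}$ as $(\cos\vartheta,\xi\sin\vartheta)$, with $\xi\in\Sph^{d-j}$. Expanding homogeneous polynomials in powers of the first coordinate shows that
\[
V_k(\Sph^{d+1-j})+V_{k'}(\Sph^{d+1-j})\subset\sum_{i=0}^LU_i\otimes V_i(\Sph^{d-j}),
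\]
where
\[
U_i=\Span\big\{\sin^e\vartheta\,\cos^{m-e}\vartheta:\ m\in\{k,k'\},\ i\leq e\leq m,\ e\equiv i\big\}.
\]
Clearly $U_{i+2}\subset U_i$, and $U_i=\{0\}$ for $i>k$. We examine the two hypotheses of Lemma \ref{lem:step}.

For (i), put $t=\cos\vartheta$ and
\[
\X_{k,k'}=\Span\big\{t^a:\ 0\leq a\leq m,\ a\equiv m,\ m\in\{k,k'\}\big\}.
\]
For any two integers $k,k'\geq-1$ of opposite parities,
\begin{equation}\label{eq:dimX}
\dim\X_{k,k'}=\lfloor k/2\rfloor+\lfloor k'/2\rfloor+2=\frac{k+k'+3}2 ,
\end{equation}
which equals $n$ for an admissible pair. Since $\sin^2\vartheta=1-t^2$, we have
\begin{equation}\label{eq:U01}
U_0\subset\X_{k,k'},\qquad U_1\subset\sin\vartheta\cdot\X_{k-1,k'+1},
\end{equation}
and $(k-1,k'+1)$ is again admissible. The $n$ nodes of $\Theta_j$ give distinct positive values of $t$. By Descartes' rule, (i) holds with some finite $\alpha$.

For (ii), let $u\in U_i$ and $u'\in U_{i'}$, with $i,i'\geq1$ and $i+i'=K+2$. If $i>k$ or $i'>k$, one of the two functions is zero, and the inequality holds with $\beta=1$. Otherwise $i,i'\geq k'+2$, so only the terms with $m=k$ occur. With $y=\cot\vartheta$, we can then write
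\begin{equation}\label{eq:mid}
u+u'=\sin^k\vartheta\sum_{a\in I}c_ay^a .
\end{equation}
The exponents coming from $u$ satisfy $0\leq a\leq k-i$ and $a\equiv k-i$. Those coming from $u'$ satisfy the same conditions with $i'$ in place of $i$, so they have the opposite parity. Counting them as in \eqref{eq:dimX}, we get
\begin{equation}\label{eq:midcount}
|I|=k-\frac{K-1}2\leq\kappa+1\leq n,\qquad \max I\leq\min\{k,\,2k-K-2\}\leq\min\{k,2\kappa\}.
\end{equation}
The nodes of $\Theta_j$ give $n$ distinct positive values of $y$. If $u+u'$ vanishes on $\Theta_j$, Descartes' rule shows that all the $c_a$ vanish, so $u=0$. Thus (ii) holds with some finite $\beta$.

Let $\alpha_j,\beta_j$ be constants that work for all admissible pairs. Lemma \ref{lem:step} gives
\begin{equation}\label{eq:rec}
\B(Y_j)\leq4L\,\alpha_j\beta_j\,\B(Y_{j+1}).
\end{equation}

\smallskip
\textit{Part 4: the first angle.} In the same way, $\Pi_L\subset\sum_{i=0}^LU_i\otimes V_i(\Sph^{d-1})$, where now
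\[
U_i=\{\sin^i\vartheta\;p(\cos\vartheta):\ \deg p\leq L-i\}.
\]
These spaces also satisfy $U_{i+2}\subset U_i$. Hypothesis (i) holds with a finite constant $\alpha_1$, because $\Theta_1$ consists of $L+1$ points of $(0,\pi)$.

For (ii), put $z=\tan(\vartheta/2)$. From $\sin\vartheta=2z/(1+z^2)$ and $\cos\vartheta=(1-z^2)/(1+z^2)$ we obtain
\[
U_i=\sin^L\vartheta\cdot\Span\{z^a:\ |a|\leq L-i,\ a\equiv L-i\}.
\]
Let $u\in U_i$ and $u'\in U_{i'}$, with $1\leq i,i'\leq L$ and $i+i'=K+2$. Their exponents have opposite parities, and
\begin{equation}\label{eq:root}
u+u'=\sin^L\vartheta\sum_{a\in I}c_az^a,\qquad |I|=2L-K=2\kappa+1,\qquad I\subset[-2\kappa,2\kappa].
\end{equation}
Since $2\kappa+1\leq L+1$, Descartes' rule gives (ii) with a finite constant $\beta_1$. For later use, note that $\sin\vartheta\cdot\max\{z,1/z\}\leq2$ and $2\kappa\leq L$ imply
\begin{equation}\label{eq:rootsup}
\|u\|_\infty\leq4^\kappa\sum_{a\in I}|c_a| .
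\end{equation}

Lemma \ref{lem:step}, together with \eqref{eq:circle} and \eqref{eq:rec}, now yields
\begin{equation}\label{eq:master}
\Amp_L(G)\leq\sqrt{2L+1}\,\prod_{j=1}^{d-1}\big(4L\,\alpha_j\beta_j\big)<\infty .
\end{equation}
This proves (b). The statements on $N_{\min}(L)$ follow from (a), and from (b) with $\kappa=\lfloor L/2\rfloor$.
\end{proof}

The position of the polar nodes was used above only to obtain hypotheses (i) and (ii). The inequality \eqref{eq:master} therefore holds for any sets $\Theta_j$ for which these hypotheses are verified.

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Let $\tau_{\ell,\ell'}$ be the matrix with entries $\sum_xw_xY_{\ell',\mm'}(x)\overline Y_{\ell,\mm}(x)$. These entries are the values of the aliasing function of \cite{DP19}. Assumption (a) means that, for $\ell,\ell'\leq L$, the matrix $\tau_{\ell,\ell'}$ is the identity if $\ell=\ell'$ and is zero otherwise. Products of two elements of $\Pi_L$ span $\Pi_{2L}$, so this is equivalent to
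\begin{equation}\label{eq:cub}
\sum_{x\in G}w_xF(x)=\int_{\Sd}F\,\mathrm dx\qquad\text{for all }F\in\Pi_{2L}.
\end{equation}

Assume (b) instead. In terms of the Hilbert--Schmidt norm, $\Xi_d(\ell)\tilde C_\ell=\sum_{\ell'\leq L}\|\tau_{\ell,\ell'}\|^2C_{\ell'}$. Hence $\tau_{\ell,\ell'}=0$ for $\ell\neq\ell'$, and $\|\tau_{\ell,\ell}\|^2=\Xi_d(\ell)$. The case $\ell=0$ gives $\sum_xw_x=\omega_d$, and the addition formula then gives $\tr\tau_{\ell,\ell}=\Xi_d(\ell)$. Therefore $\|\tau_{\ell,\ell}-\mathrm{Id}\|^2=0$, and (a) holds. Conversely, (a) clearly implies (b).

Suppose now that one of the asserted inequalities fails. Then \eqref{eq:g} holds for some $j$, with $\nu=L$. Write $r=r_j$, and consider
\[
F=2r^{2L-1}g_0g_1+r^{2L}(g_0^2+g_1^2).
\]
It is a polynomial of degree at most $2L$, being built from $r^Lg_0$, $r^{L-1}g_1$ and $r^2$. Its first term changes sign under $(x_j,\ldots,x_{d+1})\mapsto-(x_j,\ldots,x_{d+1})$. Hence
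\[
\int_{\Sd}F\,\mathrm dx=\int_{\Sd}r^{2L}(g_0^2+g_1^2)\,\mathrm dx>0 .
\]
On $G$ we have $g_1=-g_0$, so that $F=-2r^{2L-1}(1-r)g_0^2\leq0$. Since the weights are nonnegative, this contradicts \eqref{eq:cub}.

Finally, the product rule in the statement satisfies \eqref{eq:cub}; see \cite{Str71}. Indeed, the rule in $\varphi$ is exact up to degree $2L$. Proceeding one angle at a time, the terms that are odd in $\xi$ are sent to zero. The even terms leave a polynomial of degree at most $2L$ in $\cos\vartheta$, which the Gauss--Gegenbauer rule integrates exactly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
\textit{Part 1: the lower bound.} Put $\nu=L-\kappa$. If $Q_0\leq L$, then $\Amp_L(G)=\infty$ by Theorem \ref{thm:exact}(a). Otherwise, $N(G)<N_\kappa$ forces either $Q_{j-1}\leq\nu$ for some $2\leq j\leq d-1$, or $Q_{d-1}\leq2\nu$. Take $j$ and $g$ as in \eqref{eq:g}, write $r=r_j$, and define
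\[
f=r^\nu\big[(1+r)^\kappa(g_0+g_1)+(1-r)^\kappa(g_0-g_1)\big].
\]
We can rewrite this as
\[
f=r^\nu g_0\cdot\big[(1+r)^\kappa+(1-r)^\kappa\big]+r^{\nu-1}g_1\cdot r\big[(1+r)^\kappa-(1-r)^\kappa\big].
\]
The two factors after the dots are even polynomials in $r$, of degrees at most $\kappa$ and $\kappa+1$. Hence $f\in\Pi_L$.

Where $r=1$ we have $f=2^\kappa g$, so $\|f\|_\infty\geq2^\kappa\|g\|_\infty$. On $G$ we have $g_0+g_1=0$, while $|g_0(\xi)-g_1(\xi)|=|g(-\xi)|$. Therefore
\[
\|f\|_G\leq\|g\|_\infty\max_{0\leq r\leq1}r^\nu(1-r)^\kappa=\frac{\nu^\nu\kappa^\kappa}{L^L}\,\|g\|_\infty .
\]
This proves (a).

For (b) we take $2L+1-2\kappa$ equispaced longitudes and estimate the constants in \eqref{eq:master}. We keep the variables $t=\cos\vartheta$, $y=\cot\vartheta$ and $z=\tan(\vartheta/2)$. Let $c_0\in(0,1/4)$ be a small absolute constant, to be fixed in Part 3.

\smallskip
\textit{Part 2: the case $\kappa>c_0L$.} Let $\Theta_1$ consist of $L+1$ equispaced points of $[\pi/6,\pi/3]$, endpoints included. Let each of $\Theta_2,\ldots,\Theta_{d-1}$ consist of $n=L+1-\kappa$ such points. On this interval $\sin\vartheta\geq1/2$. Each of $4t$, $4y$, $4z$ takes values in $[1,8]$ there, and has derivative bounded away from zero.

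Let $h$ be a polynomial in one of the variables $t,y,z$, of degree at most $2L$ and with at most $|\Theta_j|$ terms. Lemma \ref{lem:sparse}, applied in the rescaled variable, shows that the moduli of its coefficients sum to at most $C^L\|h\|_{\Theta_j}$.

We apply this to the polynomials in \eqref{eq:U01} and \eqref{eq:mid}, to the polynomials $p$ that define $U_0$ and $U_1$ for the first angle, and to $z^L\sum_ac_az^a$ in \eqref{eq:root}. The powers of $\sin\vartheta$ cost at most $2^L$ at the nodes. To return from coefficients to supremum norms, we use $|t|\leq1$, the bound $|\sin^k\vartheta\cot^a\vartheta|\leq1$ for $0\leq a\leq k$, and \eqref{eq:rootsup}. We obtain $\alpha_j,\beta_j\leq C^L$ for all $j$. Since $L<\kappa/c_0$, the inequality \eqref{eq:master} gives $\Amp_L(G)\leq C_d^\kappa$, which proves (b) in this case.

\smallskip
\textit{Part 3: the case $\kappa\leq c_0L$.} Put $\epsilon=2\sqrt{\kappa/L}$. For an integer $R\geq L/2$, consider the progressions
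\[
\mathcal Z_R=\Big\{\frac{(2b-1)\pi}{2R}:1\leq b\leq R\Big\},\qquad \mathcal E_R=\Big\{\frac{b\pi}R:0\leq b\leq R\Big\}.
\]
They are the zeros and the extremal points of $\cos R\vartheta$ in $[0,\pi]$. The set $\pm\mathcal Z_R$ is equispaced on the circle. By \eqref{eq:dft}, every even or odd trigonometric polynomial $u$ of degree less than $R$ satisfies
\begin{equation}\label{eq:cheb}
\|u\|_\infty\leq\sqrt{2R}\,\|u\|_{\mathcal Z_R}.
\end{equation}

A closed interval $J\subset(0,\pi)$ with $|J|\geq\pi q/R$ contains $q$ points of either progression with gaps at least $|J|/(2q)$. To see this, take every $\lfloor|J|R/(\pi q)\rfloor$-th point. We use this selection only for $q\leq3\kappa$ and $|J|\geq\epsilon/2$. In that range $\pi q/R\leq\frac{3\pi}2\epsilon^2$, so the selection is possible once $c_0$ is small enough. We fix $c_0$ accordingly, and so that $\epsilon\leq1/10$.

\smallskip
\emph{The first angle.} Let $\Theta_1=\mathcal Z_{L+1}$. By \eqref{eq:cheb}, we can take $\alpha_1=\sqrt{2L+2}$.

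For $\beta_1$, select $2\kappa+1$ nodes in $J=[\pi/2,\pi/2+\epsilon]$. The corresponding values of $z$ lie in $[1,2]$ and have gaps at least $c\epsilon/\kappa$. On $J$ we have $\sin^{-L}\vartheta\leq\exp(L\epsilon^2)=\exp(4\kappa)$. Apply Lemma \ref{lem:sparse} to the polynomial $z^{2\kappa}\sum_ac_az^a$ from \eqref{eq:root}. It gives
\[
\sum_a|c_a|\leq(C/\epsilon)^{2\kappa}\,\|u+u'\|_{\Theta_1}.
\]
By \eqref{eq:rootsup}, we can therefore take
\begin{equation}\label{eq:beta1}
\beta_1=(CL/\kappa)^\kappa .
\end{equation}

\smallskip
\emph{The intermediate angles.} Put $R=L-2\kappa$. Select a set $\Omega$ of $\kappa+1$ points of $\mathcal E_R$ in $[\pi/6,\pi/3]$, with gaps at least $c/\kappa$. For $2\leq j\leq d-1$, let $\Theta_j=\mathcal Z_R\cup\Omega$. This set has $L+1-\kappa$ elements, so $N(G)=N_\kappa$.

To bound $\alpha_j$, let $v\in\X_{k,k'}$ for an admissible pair. Divide $v$ by the Chebyshev polynomial $\mathsf T_R(t)=\cos R\vartheta$, and write
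\[
v=\mathsf T_R\,h+\rho,\qquad\deg\rho<R .
\]
Since $\mathsf T_R$ has the parity of $R$, the even and odd parts of $v$ can be divided separately. This shows that $h\in\X_{k-R,k'-R}$. Both indices lie between $K-L-R=-1$ and $L-R=2\kappa$. By \eqref{eq:dimX}, the polynomial $h$ has at most $(K-2R+3)/2=\kappa+1$ terms, and its degree is at most $2\kappa$.

We have $\rho=v$ on $\mathcal Z_R$, so \eqref{eq:cheb} gives $\|\rho\|_\infty\leq\sqrt{2L}\,\|v\|_{\Theta_j}$. On $\Omega$ we have $|\mathsf T_R|=1$, so $\|h\|_\Omega\leq(1+\sqrt{2L})\|v\|_{\Theta_j}$. Lemma \ref{lem:sparse}, applied in the variable $2t\in[1,2]$, gives $\|h\|_\infty\leq C^\kappa\|h\|_\Omega$. Thus $\|v\|_\infty\leq C^\kappa\sqrt L\,\|v\|_{\Theta_j}$. Since $\sin\vartheta\geq1/L$ on $\Theta_j$, the inclusions \eqref{eq:U01} allow us to take
\begin{equation}\label{eq:alphaj}
\alpha_j=C^\kappa L^{3/2}.
\end{equation}

To bound $\beta_j$, consider \eqref{eq:mid} and \eqref{eq:midcount}. Select $\kappa+1$ nodes of $\mathcal Z_R$ in the interval $J=\{\vartheta:\epsilon\leq\cot\vartheta\leq2\epsilon\}$, whose length is at least $\epsilon/2$. The corresponding values of $y/\epsilon$ lie in $[1,2]$ and have gaps at least $c/\kappa$. On $J$ we have $\sin^{-k}\vartheta=(1+y^2)^{k/2}\leq\exp(8\kappa)$. Lemma \ref{lem:sparse}, applied in the variable $y/\epsilon$, gives
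\[
\sum_a|c_a|\,\epsilon^a\leq C^\kappa\|u+u'\|_{\Theta_j}.
\]
The larger entry $k$ of an admissible pair is at least $(K+1)/2\geq L/2$. Hence, for $0\leq a\leq2\kappa$ and every real $y$, Bernoulli's inequality yields
\[
|y/\epsilon|^a\leq(1+y^2/\epsilon^2)^\kappa\leq(1+y^2)^{\kappa/\epsilon^2}=(1+y^2)^{L/4}\leq(1+y^2)^{k/2}=\sin^{-k}\vartheta .
\]
It follows that $\|u\|_\infty\leq\sum_a|c_a|\epsilon^a$, so we can take $\beta_j=C^\kappa$.

Inserting this value, together with $\alpha_1$, \eqref{eq:beta1} and \eqref{eq:alphaj}, into \eqref{eq:master} gives
\[
\Amp_L(G)\leq L^{5d/2-3}\Big(\frac{C_dL}\kappa\Big)^\kappa .
\]
This completes the proof of (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Let $N_\kappa\leq N<N_{\kappa-1}$. Theorem \ref{thm:noise}(b) gives
\[
\log\Amp_L^*(N)\leq\kappa\log(C_dL/\kappa)+3d\log L .
\]
Theorem \ref{thm:noise}(a), applied to $\kappa-1$, gives
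\[
\log\Amp_L^*(N)\geq(\kappa-1)\log(2L/\kappa),
\]
and this bound is trivial for $\kappa=1$. The first assertion follows.

By \eqref{eq:Nk}, $N_\kappa=2L^d(1-\kappa/L)^{d-1}(1+O(1/L))$ uniformly in $\kappa$. For $N=\lfloor2(1-\delta)L^d\rfloor$, the corresponding index therefore satisfies $\kappa/L\to s\in(0,1/2)$. The two bounds above give the second assertion. Finally, $s\sim\delta/(d-1)$ as $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Let $\mathbf Y$ be the $N\times D_L$ matrix of the values on $G$ of a real orthonormal basis of spherical harmonics. The least eigenvalue of $\mathbf Y^\top\mathbf Y$ is
\[
\lambda=\min_{0\neq f\in\Pi_L}\frac{\sum_{x\in G}f(x)^2}{\|f\|_{L^2}^2}.
\]
We combine \eqref{eq:nik} with $\|f\|_{L^2}^2\leq\omega_d\|f\|_\infty^2$ and $\|f\|_G^2\leq\sum_{x\in G}f(x)^2\leq N\|f\|_G^2$. This gives
\[
\frac1{\omega_d\Amp^2}\leq\lambda\leq\frac{ND_L}{\omega_d\Amp^2}.
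\]
The risk of least squares is $\sigma^2\tr(\mathbf Y^\top\mathbf Y)^{-1}$, which lies between $\sigma^2/\lambda$ and $D_L\sigma^2/\lambda$. This proves (a).

In (b), let $\mathbf C$ be the diagonal covariance matrix of the coefficients. The least possible risk is the trace of the conditional covariance $(\mathbf C^{-1}+\sigma^{-2}\mathbf Y^\top\mathbf Y)^{-1}$. This trace is at least $(\gamma^{-1}+\sigma^{-2}\lambda)^{-1}$.
\end{proof}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:sparse}]
We use three standard facts on the Schur polynomials $S_\lambda$, which are positive at positive arguments when $\lambda$ has no more parts than there are variables; see \cite[Chapter I, Sections 3 and 5]{Mac95}. Write $E_s$ for the elementary symmetric polynomials.
\begin{itemize}
\item \emph{The bialternant formula.} In $q$ variables,
$|\det(z_b^{\lambda_s+q-s})_{b,s}|=S_\lambda(z)\prod_{b<b'}|z_b-z_{b'}|$ for positive $z_b$.
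\item \emph{Pieri's rule.} The product $E_sS_\nu$ is the sum of the $S_\mu$ over the partitions $\mu$ obtained by adding $1$ to $s$ distinct entries of $\nu$.
\item \emph{The branching rule.} If $z^{(b)}$ denotes $z$ with $z_b$ removed, then $S_\lambda(z)=\sum_\nu S_\nu(z^{(b)})z_b^{|\lambda|-|\nu|}$. The sum runs over the $\nu$ with $\lambda_1\geq\nu_1\geq\lambda_2\geq\cdots\geq\nu_{q-1}\geq\lambda_q$.
\end{itemize}

After adding zero terms, we may assume that $h$ has exactly $q$ exponents $a_1>\cdots>a_q\geq0$. Put $\lambda_s=a_s-(q-s)$. The matrix $M=(z_b^{a_s})_{b,s}$ is invertible by the bialternant formula. The minor obtained by deleting row $b$ and column $s$ corresponds to the partition
\[
\mu=(\lambda_1+1,\ldots,\lambda_{s-1}+1,\lambda_{s+1},\ldots,\lambda_q).
\]
Let $\nu=(\lambda_1,\ldots,\lambda_{s-1},\lambda_{s+1},\ldots,\lambda_q)$. Pieri's rule, followed by the branching rule and $z_b\geq1$, gives
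\[
S_\mu(z^{(b)})\leq E_{s-1}(z^{(b)})\,S_\nu(z^{(b)})\leq E_{s-1}(z^{(b)})\,S_\lambda(z).
\]
By Cramer's rule, $|(M^{-1})_{s,b}|\leq E_{s-1}(z^{(b)})/\prod_{b'\neq b}|z_b-z_{b'}|$. Summing over $s$ and $b$, we obtain
\[
\sum_a|c_a|\leq\sum_{b=1}^q|h(z_b)|\prod_{b'\neq b}\frac{1+z_{b'}}{|z_b-z_{b'}|}
\leq\max_b|h(z_b)|\,\Big(\frac{9(q-1)}\eta\Big)^{q-1}\sum_{b=1}^q\frac1{(b-1)!\,(q-b)!}.
\]
The last sum equals $2^{q-1}/(q-1)!\leq(2\mathrm e/(q-1))^{q-1}$, and $18\mathrm e<50$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $\B=\B(Y)$. By homogeneity, it is enough to bound $\|f\|_\infty$ under the assumption $\|f\|_{\Theta\times Y}\leq1$. Let $f_+$ and $f_-$ be the even and odd parts of $f$ with respect to $\xi$. Then $f_+(\cdot,\xi)\in U_0$ and $f_-(\cdot,\xi)\in U_1$ for every $\xi$. Fix $\xi_0\in\Sph^p$, and let $u$ be one of the two functions $f_\pm(\cdot,\xi_0)$.

The even integers $k$ for which $(k,K-k)$ is admissible form a nonempty progression
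\[
k_-,\ k_-+2,\ \ldots,\ k_+\qquad\text{in }[0,L].
\]
Here $k_+$ is the largest even integer not exceeding $L$, and $K-k_-$ is the largest odd one. Fix such a $k$, and put $k'=K-k$.

Let $\psi$ be a linear functional of norm at most $1$ on $\ell^\infty(\Theta)$ that annihilates the restrictions of $U_{k+2}+U_{k'+2}$. Consider $g(\xi)=\psi(f(\cdot,\xi))$. The functional $\psi$ kills the terms of $f$ with even $i>k$ and those with odd $i>k'$. Hence $g\in V_k+V_{k'}$. Since $\|g\|_Y\leq1$, we get $\|g\|_\infty\leq\B$. The even and odd parts of $g$ obey the same bound, so $|\psi(u)|\leq\B$.

By duality, $u$ lies within distance $\B$ of $U_{k+2}+U_{k'+2}$ in the norm $\|\cdot\|_\Theta$. That is,
\[
u=v_k+v_k'+\rho_k,\qquad v_k\in U_{k+2},\qquad v_k'\in U_{K-k+2},\qquad\|\rho_k\|_\Theta\leq\B .
\]
At the two ends of the progression we have $v_{k_+}=0$ and $v'_{k_-}=0$, because $U_i=\{0\}$ for $i>L$.

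For $k_-\leq k<k_+$, subtracting two consecutive decompositions gives
\[
(v_k-v_{k+2})+(v_k'-v_{k+2}')=\rho_{k+2}-\rho_k .
\]
The first bracket lies in $U_{k+2}$ and the second in $U_{K-k}$. These two indices belong to $[1,L]$ and sum to $K+2$. Hypothesis (ii) therefore gives $\|v_k-v_{k+2}\|_\Theta\leq2\beta\B$.

There are at most $L/2$ such values of $k$, so $\|v_{k_-}\|_\Theta\leq L\beta\B$. Since $u=v_{k_-}+\rho_{k_-}$, it follows that $\|u\|_\Theta\leq(L\beta+1)\B$. Hypothesis (i) now gives $\|u\|_\infty\leq2L\alpha\beta\B$. This holds for both signs and for every $\xi_0$, so $\|f\|_\infty\leq4L\alpha\beta\B$.
\end{proof}

\begin{thebibliography}{DKSG19}

\bibitem[CLX07]{CLX07} W. zu Castell, N. La\'in Fern\'andez and Y. Xu. Polynomial interpolation on the unit sphere II. \emph{Adv. Comput. Math.} 26 (2007), 155--171.

\bibitem[CY26]{CY26} Z. Cheng and D. Yu. Positive cubature on $S^2$: low-degree rigidity and uniform bounds. arXiv:2609.40210, 2026.

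\bibitem[DK05]{DK05} J. Demmel and P. Koev. The accurate and efficient solution of a totally positive generalized Vandermonde linear system. \emph{SIAM J. Matrix Anal. Appl.} 27 (2005), 142--152.

\bibitem[DKSG19]{DKSG19} H. Dette, M. Konstantinou, K. Schorning and J. G\"osmann. Optimal designs for regression with spherical data. \emph{Electron. J. Stat.} 13 (2019). arXiv:1710.10526.

\bibitem[DM26]{DM26} C. Durastanti and F. Mari. Aliasing in spherical needlet analysis. arXiv:2612.40907, 2026.

\bibitem[DP19]{DP19} C. Durastanti and T. Patschkowski. Aliasing effects for random fields over spheres of arbitrary dimension. \emph{Electron. J. Stat.} 13 (2019). arXiv:1811.11708.

\bibitem[Dur24]{Dur24} C. Durastanti. Aliasing effects for samples of spin random fields on the sphere. arXiv:2408.17078, 2024.

\bibitem[DX13]{DX13} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

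\bibitem[Gau62]{Gau62} W. Gautschi. On inverses of Vandermonde and confluent Vandermonde matrices. \emph{Numer. Math.} 4 (1962), 117--123.

\bibitem[Kha26]{Kha26} Z. Khalid. An $O(L^3)$ spherical harmonic transform on $L^2$ samples. arXiv:2611.16441, 2026.

\bibitem[KKM14]{KKM14} Z. Khalid, R. A. Kennedy and J. D. McEwen. An optimal-dimensionality sampling scheme on the sphere with fast spherical harmonic transforms. \emph{IEEE Trans. Signal Process.} 62 (2014), 4597--4610.

\bibitem[LN97]{LN97} T.-H. Li and G. R. North. Aliasing effects and sampling theorems of spherical random fields when sampled on a finite grid. \emph{Ann. Inst. Statist. Math.} 49 (1997), 341--354.

\bibitem[Mac95]{Mac95} I. G. Macdonald. \emph{Symmetric Functions and Hall Polynomials}, 2nd edition. Oxford University Press, 1995.

\bibitem[Mar07]{Mar07} J. Marzo. Marcinkiewicz--Zygmund inequalities and interpolation by spherical harmonics. \emph{J. Funct. Anal.} 250 (2007), 559--587.

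\bibitem[PTK11]{PTK11} R. B. Platte, L. N. Trefethen and A. B. J. Kuijlaars. Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53 (2011), 308--318.

\bibitem[Str71]{Str71} A. H. Stroud. \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.

\bibitem[Xu03]{Xu03} Y. Xu. Polynomial interpolation on the unit sphere. \emph{SIAM J. Numer. Anal.} 41 (2003), 751--766.

\bibitem[Xu04]{Xu04} Y. Xu. Polynomial interpolation on the unit sphere and on the unit ball. \emph{Adv. Comput. Math.} 20 (2004), 247--260.

\end{thebibliography}
\end{document}
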